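# A method for reaching high accuracy under hidden convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of minimizing a hidden convex function to high accuracy when the change of variables is unknown and has a Lipschitz Jacobian. We first propose a recursive proximal cutting-plane algorithm (RPCP). In dimension $d$ it reaches error $\varepsilon=d^{-b}$ with $(db)^{O(\log b)}$ queries and arithmetic operations, whereas earlier guarantees are polynomial in $1/\varepsilon=d^b$. We then prove a lower bound for all randomized algorithms. For $b\to\infty$ and $b=d^{o(1)}$, the two bounds meet at $d^{(1+o(1))\log_2 b}$, so no method is polynomial in $d$ and $\log(1/\varepsilon)$. Finally, we apply RPCP to hidden convex-concave games and to geodesically convex functions.

## 1 Introduction

Many nonconvex problems in machine learning become convex after a change of variables. In reinforcement learning with general utilities, the cost is convex in the occupancy measure but not in the policy [1]. In several models of adversarial training, the payoff is convex-concave in the outputs of the players but not in their parameters [2]. The basic problem has the form
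$$
\min_{x\in X} f(x)=h(\chi(x)), \tag{1.1}
$$
where $h$ is convex and $\chi$ is invertible. An algorithm sees values and subgradients of $f$, but sees neither $h$ nor $\chi$.

Fatkhullin, He and Hu [3] proved that projected gradient methods solve (1.1) globally. Their bounds are $\tilde O(\varepsilon^{-1})$ for smooth deterministic problems and $\tilde O(\varepsilon^{-3})$ for nonsmooth or stochastic ones. Tyurin et al. [4] lowered the power of $1/\varepsilon$ for nonsmooth stochastic problems when $\chi$ has a Lipschitz Jacobian. Kalogiannis et al. [5] obtained bounds polynomial in $1/\varepsilon$ for zero-sum convex Markov games. Linear rates are available under hidden strong convexity [3], and for hidden strongly monotone problems when the map is accessible [6].

Convex functions need no such extra condition. Cutting-plane methods minimize them with $\tilde O(d\log(1/\varepsilon))$ queries [7, 8]. Hinder [9] used these methods to find stationary points of nonconvex functions, again at a cost polynomial in $1/\varepsilon$. For geodesically convex functions with a *known* metric, Rusciano [10] obtained a logarithmic number of queries, and Criscitiello, Martínez-Rubio and Boumal [11] posed the problem of achieving this efficiently. To our knowledge, the following questions about an *unknown* map have remained open.

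*Q1: Can (1.1) be solved at a cost smaller than every power of $1/\varepsilon$, without a cost exponential in $d$? Q2: Is there a method polynomial in $d$ and $\log(1/\varepsilon)$? Q3: What is the exact growth of the complexity, and does the smoothness of $\chi$ matter?*

We answer Q1 positively and Q2 negatively. To describe the answer to Q3, write $\varepsilon=d^{-b}$. Inside a ball of radius $R$, the unknown map bends hyperplanes by about $R^2$. Firstly, we show that a valid straight cut can still be obtained by solving subproblems of radius about $R^2$. This gives a recursion of depth $\log_2 b$, with about $d$ branches at each level. Secondly, we construct maps that force every algorithm to pay for a tree of essentially this size.

### Contributions

- We give a deterministic algorithm of complexity $(db)^{O(\log b)}$. It allows constraints and nonsmooth objectives (Theorem 5.2).
- We prove a lower bound that matches the leading constant in the exponent when $b\to\infty$ and $b=d^{o(1)}$. It holds for randomized algorithms, smooth objectives and every local oracle (Theorem 5.4 and Corollary 5.5).
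- We show that a bi-Lipschitz map alone does not permit such a rate (Remark 5.6).
- We extend the algorithm to hidden convex-concave games and to geodesically convex functions (Section 6).

## 2 Preliminaries

Throughout, $d\ge2$, norms are Euclidean, and $\mathbb B(x,R)$ is a closed ball. The set $X\subset\mathbb R^d$ is compact and convex, has diameter at most $D$, and contains a ball of radius $r$. We are given a point of $X$ and a separation oracle for $X$. Arithmetic is exact, and $f^*=\min_X f$.

**Definition 2.1.** A vector $v$ is a *subgradient* of $f$ at $x\in X$, written $v\in\partial f(x)$, if
$$f(z)\ge f(x)+\langle v,z-x\rangle-o(\|z-x\|)\quad\text{as } z\to x\text{ in }X.$$

Adding a smooth function shifts $\partial f$ by its gradient, and $0$ is a subgradient at every minimizer. We assume that $f$ is $G$-Lipschitz, and that a query at $x\in X$ returns $f(x)$ and a subgradient of norm at most $G$.

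**Definition 2.2** (cf. [3]). The function $f$ is *hidden convex with constants* $(m,L)$ if $f=h\circ\chi$, where:

- $\chi$ is a $C^1$ map from a neighborhood of $X$ to $\mathbb R^d$;
- $U=\chi(X)$ is convex, and $h$ is convex on $U$;
- $\|\chi(x)-\chi(z)\|\ge m\|x-z\|$ and $\|\mathrm D\chi(x)-\mathrm D\chi(z)\|\le L\|x-z\|$ on $X$.

**Definition 2.3.** The function $f$ is *$(M,\Gamma)$-curved*, with $M>0$, if for all $x,z\in X$ and $v\in\partial f(x)$,
$$
f(z)\ge f(x)+\langle v,z-x\rangle-\tfrac M2\|v\|\,\|z-x\|^2, \tag{2.1}
$$
$$
f(x)-f^*\le\Gamma\|v\|. \tag{2.2}
$$

Inequality (2.1) is a global, homogeneous form of Poliquin's primal-lower-nice condition [12]. Inequality (2.2) is the gradient domination property of [3].

**Proposition 2.4.** *A hidden convex function is $(M,\Gamma)$-curved for any $M\ge L/m$ and $\Gamma=\operatorname{diam}(U)/m$.*

*Proof.* The singular values of $\mathrm D\chi$ are at least $m$ in the interior of $X$, and hence on all of $X$. Set
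$$\gamma(t)=\chi^{-1}\big((1-t)\chi(x)+t\chi(z)\big).$$
Since $\|\gamma(t)-x\|=O(t)$, Taylor's formula gives
$$
\gamma(t)=x+t\nu+O(t^2),\qquad \nu=\mathrm D\chi(x)^{-1}(\chi(z)-\chi(x)).
$$
The function $f\circ\gamma$ is convex, so
$$t(f(z)-f(x))\ge f(\gamma(t))-f(x)\ge t\langle v,\nu\rangle-o(t).$$
Thus $f(z)-f(x)\ge\langle v,\nu\rangle$. Now $\|\nu-(z-x)\|\le\frac{L}{2m}\|z-x\|^2$ gives (2.1). Taking $z$ to be a minimizer and using $\|\nu\|\le\Gamma$ gives (2.2). ∎

## 3 Recursive proximal cutting-plane algorithm

### 3.1 Related algorithms

We use Vaidya's method in the following form.

**Proposition 3.1** ([8]). *There is a deterministic procedure that, given a ball of radius $R$, proposes points $x_1,x_2,\dots$ using $\operatorname{poly}(d)$ arithmetic operations each. After each proposal it receives a cut $\{z:\langle g_t,z-x_t\rangle\le0\}$ with $g_t\ne0$. If some ball of radius $r'$ lies in the initial ball and in all the cuts, then the number of rounds is $O(d\log(2dR/r'))$.*

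Its standard consequence for convex minimization tolerates errors.

**Proposition 3.2.** *Let $\psi$ be convex on $X$ with $\max\psi-\min\psi\le W$, and let $0<\delta\le W$. Suppose that a query at $x$ gives an affine function $a_x\le\psi$ on $X$ with $a_x(x)\ge\psi(x)-\delta$. Then $O(d\log\frac{2dDW}{r\delta})$ rounds suffice to minimize $\psi$ within $2\delta$.*

*Proof.* Cut by separation when $x\notin X$, and by $\{z:a_x(z)\le a_x(x)\}$ otherwise. If $a_x$ is constant, return $x$.

Shrink $X$ about a minimizer by the factor $\delta/W$. The resulting set contains a ball of radius $r\delta/W$, and $\psi\le\min\psi+\delta$ on it. By Proposition 3.1, one of its points $z$ is removed within the stated number of rounds. In that round, $a_x(x)<a_x(z)\le\min\psi+\delta$. Return the query with the least value of $a_x(x)$. ∎

We also use two known ideas. Solodov and Svaiter [13] obtain a separating hyperplane from an inexact proximal step. Repeated minimization over small balls contracts the optimality gap of a convex function [14], and this localization is used for curved spaces in [11].

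### 3.2 Recursive proximal cutting-plane algorithm

Let $f$ be $(M,\Gamma)$-curved. Replacing $x$ by $Mx$ and $f$ by $Mf/G$, we may take $M=G=1$. We may also assume $\varepsilon\le1$ and $D,\Gamma\ge1$. Define
$$\varphi_{\mu,c}(x)=f(x)+\tfrac\mu2\|x-c\|^2.$$
All minimizers below are global minimizers over $X$.

**Proposition 3.3.** *Let $\mu>0$, let $P$ minimize $\varphi_{\mu,c}$, and let $w\in\partial\varphi_{\mu,c}(y)$ with $\|y-c\|\le1/4$. Then:*

*(a) $\langle w,y-P\rangle\ge-\frac12\|w\|\,\|y-P\|^2$.*

*(b) If $\|w\|\le\mu/4$, then $\|y-P\|\le4\|w\|/\mu$.*

*Proof.* The vector $v=w-\mu(y-c)$ lies in $\partial f(y)$, and $\|v\|\le\|w\|+\mu/4$. By (2.1),
$$
0\ge\varphi_{\mu,c}(P)-\varphi_{\mu,c}(y)\ge\langle w,P-y\rangle+\Big(\frac{3\mu}8-\frac{\|w\|}2\Big)\|P-y\|^2 .
$$
Both claims follow. ∎

Call $(\mu,c)$ *admissible* if $\mu>0$ and $\varphi_{\mu,c}$ has a minimizer within $1/8$ of $c$. By (b) with $w=0$, the minimizer is then unique. We denote it by $P(\mu,c)$.

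Adding $\frac\lambda2\|\cdot-x\|^2$ to $\varphi_{\mu,c}$ gives $\varphi_{\mu+\lambda,c_\lambda}$ up to a constant, where
$$c_\lambda=\frac{\mu c+\lambda x}{\mu+\lambda}.$$
The next proposition shows that the minimizer stays under control when $\lambda$ is halved.

**Proposition 3.4.** *Let $0\le\mu\le2$, $x\in X$, $\|x-c\|\le1/6$ and $0<s\le1/240$. Let $\lambda>0$ with $\lambda\ge\mu$. Suppose that either $\lambda\ge1/s$, or $\varphi_{\mu+2\lambda,c_{2\lambda}}$ has a minimizer within $2s$ of $x$. Then $(\mu+\lambda,c_\lambda)$ is admissible and*
$$\|P(\mu+\lambda,c_\lambda)-x\|\le10s.$$

*Proof.* In both cases there are $y\in\mathbb B(x,2s)$ and $w\in\partial\varphi_{\mu+\lambda,c_\lambda}(y)$ with $\|w\|\le2\lambda s$. In the first case take $y=x$ and $w=v+\mu(x-c)$, where $v\in\partial f(x)$ and $\|v\|\le1$. In the second case take the given minimizer $y$ and $w=\lambda(x-y)$.

Since $\lambda\ge\mu$, we have $\|x-c_\lambda\|\le1/12$, and hence $\|y-c_\lambda\|\le1/4$. By Proposition 3.3(b), every minimizer is within $8s$ of $y$. It is therefore within $10s$ of $x$, and within $10s+1/12\le1/8$ of $c_\lambda$. ∎

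The algorithm consists of two mutually recursive procedures and an outer loop. Set
$$
\theta_k=\tfrac1{16}\,d^{-2^k}\quad(k\ge0),\qquad\text{so that}\qquad\theta_k\le\tfrac1{32},\quad\theta_{k+1}=16\theta_k^2 .
$$

**Algorithm 1.** $\mathrm{Probe}_k(\mu,c,x,s,\lambda_0,e)$

1. Let $I\ge0$ be the least integer with $2^I\lambda_0\ge1/s$.
2. For $\lambda=2^I\lambda_0,\,2^{I-1}\lambda_0,\dots,\lambda_0$, compute $\hat y=\mathrm{Prox}_k(\mu+\lambda,c_\lambda,x,10s,e)$. As soon as $\|\hat y-x\|\ge s$, return (far, $\hat y$).
3. If this never happens, return (near, $\hat y$) with the last $\hat y$.

**Algorithm 2.** $\mathrm{Prox}_k(\mu,c,x_0,R,e)$

1. If $\mu\ge2$, apply Proposition 3.2 to $\varphi_{\mu,c}/\mu$ with $\delta=e^2/8$, and return the result.
2. If $R\le e$, return $x_0$. Otherwise start a *phase*: run Vaidya's procedure on $\mathbb B(x_0,2R)$, and treat each proposal $x$ as follows.
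   - If $x\notin X\cap\mathbb B(x_0,2R)$, cut by separation.
   - Otherwise call $\mathrm{Probe}_{k+1}\big(\mu,c,x,\theta_kR,\ \mu/(32\theta_k),\ \theta_k^2R/15\big)$.
   - On (far, $\hat y$), use the cut $\{z:\langle x-\hat y,z-x\rangle\le0\}$.
   - On (near, $\hat y$), set $x_0\leftarrow x$ and $R\leftarrow R/2$, and repeat Step 2.

**Algorithm 3.** RPCP

1. Set $s=\theta_0/320$ and $q=s/(4\Gamma)$. Start at any $x\in X$.
2. Repeat $\lceil(2/q)\ln(2D/\varepsilon)\rceil$ times: call $\mathrm{Probe}_0(0,x,x,s,\varepsilon/\Gamma,q\varepsilon/4)$ and set $x\leftarrow\hat y$. Stop early if the answer is near.
3. Return $x$.

## 4 An illustrative example: a curved valley

In the plane, take $\chi(x)=(x_1,x_2-x_1^2)$ and $h(u)=|u_2|+\eta|u_1-R|$, where $0<\eta<R/2$. The minimizer $x^*=(R,R^2)$ lies on the floor of a parabolic valley.

At $x=(0,t)$ with $0<t<R^2/2$, the gradient is $g=(-\eta,1)$, and
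$$\langle g,x^*-x\rangle=R^2-\eta R-t>0.$$
The gradient cut therefore discards the minimizer. Since $R$ can be arbitrarily small, restricting attention to a small ball does not repair this.

The error of the cut is of order $R^2$. A proximal step of length $s$ from $x$ supplies a margin of size $s$ against that error. This is why Algorithm 2 requires $s$ to exceed a constant multiple of $R^2$.

## 5 Query complexity under hidden convexity

Call an invocation of $\mathrm{Prox}_k$ *valid* if $(\mu,c)$ is admissible, $x_0\in X$, and
$$\|x_0-P(\mu,c)\|\le R\le\theta_k/32.$$

**Proposition 5.1.** *A valid call makes only valid calls, and returns a point of $X$ within $e$ of $P(\mu,c)$. A phase of radius $R$ has $O(d\log\frac{dD}{r\theta_kR})$ rounds.*

*Proof.* Write $P=P(\mu,c)$. Suppose first that $\mu\ge2$. For the subgradient $v$ returned at $x$, inequality (2.1) gives
$$
\varphi_{\mu,c}(z)\ge\varphi_{\mu,c}(x)+\langle v+\mu(x-c),z-x\rangle+\tfrac{\mu-1}2\|z-x\|^2 .
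$$
Thus $\varphi_{\mu,c}/\mu$ is $\frac12$-strongly convex, and each query gives an exact affine minorant. An error of $2\delta=e^2/4$ implies a distance of at most $e$ from $P$.

Each recursive call at least doubles $\mu$. So we may assume inductively that the claim holds for all valid calls made by the present one.

*The output of Probe.* Consider $\mathrm{Probe}_j(\mu,c,x,s,\lambda_0,e')$ with $\lambda_0>0$ and
$$
\mu\le2,\quad x\in X,\quad\|x-c\|\le\tfrac16,\quad10s\le\tfrac{\theta_j}{32},\quad\lambda_0\ge\mu,\quad e'\le\tfrac s2 . \tag{5.1}
$$
Its first call is valid by the first case of Proposition 3.4. Whenever the loop continues, the exact minimizer is within $s+e'\le2s$ of $x$, so the next call is valid by the second case.

Let $\lambda$ be the last value used, and let $y=P(\mu+\lambda,c_\lambda)$. Then $\hat y\in X$ and
$$
\|\hat y-y\|\le e',\qquad\|y-x\|\le10s,\qquad w:=\lambda(x-y)\in\partial\varphi_{\mu,c}(y). \tag{5.2}
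$$
If the answer is far, then $\|\hat y-x\|\ge s$. If it is near, then $\lambda=\lambda_0$ and $\|y-x\|\le2s$.

*One phase.* Write $\theta=\theta_k$, $s=\theta R$ and $e'=\theta s/15$. A proposal $x\in X\cap\mathbb B(x_0,2R)$ satisfies $\|x-P\|\le3R$, and so $\|x-c\|\le3R+1/8\le1/6$. Also $10s\le10\theta^2/32\le\theta_{k+1}/32$. Hence (5.1) holds. By (5.2), $\|y-c\|\le1/4$ and $\|y-P\|\le4R$.

If the answer is near, then $\|w\|\le2s\mu/(32\theta)=\mu R/16$. Proposition 3.3(b) gives $\|y-P\|\le R/4$. Thus $\|x-P\|\le R/4+2s\le R/2$, as the next phase requires.

If the answer is far, put $a=x-y$, so that $\|a\|\ge s-e'\ge0.99s$. Proposition 3.3(a) and $8R^2\le s/4$ give
$$
\langle a,x-P\rangle=\|a\|^2+\langle a,y-P\rangle\ge\|a\|\,(\|a\|-8R^2)\ge0.73s^2 .
$$
Therefore
$$\langle x-\hat y,x-P\rangle\ge0.73s^2-3Re'\ge s^2/2.$$
Since $\|x-\hat y\|\le11s$, the cut keeps all of $\mathbb B(P,s/25)$.

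No cut in the phase removes a point of $X\cap\mathbb B(P,s/25)$. By convexity, this set contains a ball of radius $rs/(25D)$. By Proposition 3.1, a near answer must occur within the stated number of rounds. ∎

**Theorem 5.2.** *Let $f$ be $(M,\Gamma)$-curved, and let $b\ge2$ satisfy*
$$d^b\ge\max\Big\{\frac G{M\varepsilon},\ MD,\ M\Gamma,\ \frac1{Mr}\Big\}.$$
*Then RPCP returns $x\in X$ with $f(x)-f^*\le\varepsilon$. For an absolute constant $C$, the number of oracle calls and arithmetic operations is at most*
$$
(1+M\Gamma)\,\big(Cd\,(b\log d)^3\big)^{\log_2b+C}. \tag{5.3}
$$

*Proof.* We use the normalization of Section 3.2, in which $d^b\ge\max\{1/\varepsilon,D,\Gamma,1/r\}$. The calls in Algorithm 3 satisfy (5.1) with $\mu=0$ and $e'=q\varepsilon/4$. Hence (5.2) holds, with $w\in\partial f(y)$.

*Accuracy.* After a near answer, (2.2) gives $f(\hat y)-f^*\le2s\varepsilon+e'\le\varepsilon$. After a far answer, $\|x-y\|\ge s/2$. The minimality of $y$ and (2.2) then give
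$$
f(x)-f(y)\ge\tfrac\lambda2\|x-y\|^2\ge\tfrac s4\|w\|\ge q\,(f(y)-f^*).
$$
Consequently
$$f(\hat y)-f^*\le\frac{f(x)-f^*}{1+q}+\frac{q\varepsilon}4.$$
The initial gap is at most $D$. After $t$ far answers it is at most $D(1+q)^{-t}+\varepsilon/2$, which is at most $\varepsilon$ when the loop ends.

*Depth.* Every call to Prox has $\mu\ge\varepsilon/\Gamma\ge d^{-2b}$. The calls made at depth $k+1$ have first argument at least
$$d^{-2b}/(32\theta_k)=d^{2^k-2b}/2.$$
This is at least $2$ once $2^k\ge2b+2$. So the depth is at most $\log_2b+O(1)$.

*Branching.* The tolerance at depth $0$ is at least $d^{-O(b)}$. Phases run only while $R>e$. Passing from depth $k$ to depth $k+1$ therefore multiplies the tolerance by at least $\theta_k^2/15\ge d^{-2^{k+1}-12}$. By the depth bound, all tolerances, radii and step lengths are at least $d^{-O(b)}$.

Put $B=b\log d$. A call to Prox has $O(B)$ phases, each phase has $O(dB)$ rounds, and each Probe makes $O(B)$ calls. Thus a call to Prox has $O(dB^3)$ children. A call with $\mu\ge2$ takes $O(dB)$ rounds, by Proposition 3.2 with $W=D+(D+1)^2$. Finally, Algorithm 3 makes $O(d\Gamma B^2)$ calls at depth $0$. Multiplying these counts proves (5.3). ∎

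**Remark 5.3.** At $\varepsilon=d^{-b}$, a bound polynomial in $1/\varepsilon$, such as those in [3, 4], equals $d^{\Theta(b)}$. When $b$ is at most polynomial in $d$, Theorem 5.2 replaces the exponent $\Theta(b)$ by $O(\log b)$. The earlier bounds are dimension-free and remain preferable at low accuracy.

We now turn to the lower bound. An oracle is *local* if its answer at $x$ depends only on the restriction of $f$ to an arbitrarily small neighborhood of $x$. This covers all derivatives that exist at $x$. We count the output of an algorithm as its last query.

**Theorem 5.4** (Lower bound). *For every integer $p\ge1$ there is a constant $C_p$ with the following property. Let $1\le K\le d/2$ be an integer and let $X=\mathbb B(0,1)$. There are a convex function $h$, with $h$ and $\nabla h$ both $1$-Lipschitz, and a random smooth diffeomorphism $\chi$ of $X$ such that:*

*(i) The derivatives of $\chi-\mathrm{id}$ of orders $0,\dots,p$ have norm at most $d^{-2}$.*

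*(ii) A randomized algorithm making fewer than $\lfloor d/K\rfloor^K$ local queries to $f=h\circ\chi$ has probability at most $d^{-2}$ of finding $x$ with*
$$f(x)-f^*\le d^{-C_pK^2\max\{K,\,p^K\}}.$$

The proof uses a maximum of coordinates as in [7], local smoothing as in [15], and shifted grids as in [16].

*Proof.* Put $n=\lfloor d/K\rfloor$, and split the coordinates into blocks $I_1,\dots,I_K$, each of size at least $n$. Let $\omega=d^{-AK}$, where $A\ge10$ is sufficiently large in terms of $p$. Define
$$
\ell_1=\omega,\qquad\alpha_k=\omega\ell_k^p,\qquad\sigma_k=\omega\alpha_k,\qquad\ell_{k+1}=\omega\sigma_k,
$$
$$
\tau=\ell_{K+1}/2,\qquad w_k=\tau^{K-k},\qquad\delta=\tau^K/5 .
$$
Then $\ell_k=\omega^{t_k}$, where $t_1=1$ and $t_{k+1}=pt_k+3$. So $t_{K+1}\le4\max\{K,p^K\}$, and it suffices to prove (ii) with error $\delta^2/2$.

*Step 1: the map.* The *cells of level $k$* are the open cubes
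$$
\ell_k\Big(z+\tfrac i{d+1}\mathbf 1+(0,1)^d\Big),\qquad z\in\mathbb Z^d,\quad i=0,\dots,d .
$$
The *core* of a cell consists of its points at distance at least $\ell_k/(2d+2)$ from its boundary. Every point lies in at most $d+1$ cells of a given level. It also lies in at least one core, because each of its $d$ coordinates rules out at most one of the $d+1$ shifts.

For each cell $Z$, let $\beta_Z$ be a product of one-dimensional cutoffs that equals $1$ on the core and has compact support in $Z$. Its partial derivatives of order $i\le p$ can be taken to be $O_p((d/\ell_k)^i)$. Let $\zeta$ be a fixed smooth radial cutoff that equals $1$ on $\mathbb B(0,1/2)$ and $0$ outside $\mathbb B(0,3/4)$. With independent coefficients $\xi_{j,Z}$, uniform on $[-1,1]$, set
$$
\chi_j(x)=x_j-\alpha_k\,\zeta(x)\sum_{Z\text{ of level }k}\xi_{j,Z}\,\beta_Z(x),\qquad j\in I_k .
$$
The derivatives of $\chi-\mathrm{id}$ up to order $p$ have norm $O_p(d^{2p+2}\omega)$, which proves (i). Hence $\chi$ is a $2$-Lipschitz diffeomorphism of $\mathbb R^d$. It is the identity outside $\mathbb B(0,3/4)$, so it maps $X$ onto $X$.

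*Step 2: the convex function.* Let
$$
N(u)=\max_k\max_{j\in I_k}w_k|u_j|,\qquad h(u)=\min_{u'}\Big\{\delta N(u')+\tfrac12\|u-u'\|^2\Big\}.
$$
The function $h$ is the Moreau envelope of a $\delta$-Lipschitz convex function. It has the stated regularity, and the minimizing $u'$ is within $\delta$ of $u$. Also $\min h=h(0)=0$ and $h\ge\delta N-\delta^2/2$. In particular,
$$
f(x)\le\delta^2/2\quad\Longrightarrow\quad|\chi_j(x)|\le\delta/w_1\le\tau\ \text{ for all }j. \tag{5.4}
$$

Call $j\in I_k$ *active* at $x$ if $w_k|\chi_j(x)|\ge N(\chi(x))-5\delta$. On $\mathbb B(\chi(x),2\delta)$, the maximum defining $N$ is attained only by active coordinates. So on $\mathbb B(\chi(x),\delta)$, the function $h$ equals the envelope formed from the active coordinates alone.

We may therefore strengthen the oracle. At $x$, it returns the active set and *exposes* all $\xi_{j,Z}$ with $j$ active and $x\in Z$. This information determines $f$ near $x$.

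If $j\in I_k$ is active, then $5\delta\le\tau w_k$ and $|\chi_j(x)|\le1$ give
$$
|\chi_i(x)|\le|\chi_j(x)|+\tau\ \ (i\in I_k),\qquad|\chi_i(x)|\le2\tau\ \ (i\in I_{k'},\ k'>k). \tag{5.5}
$$

*Step 3: an unexposed coefficient prevents ties.* Fix the random choices of the algorithm, and suppose that it makes at most $T<n^K$ queries. Let $j\in I_k$ and let $Z$ be a cell of level $k$. Call $(j,Z)$ *bad* if some query $x$ satisfies all of the following:

- $x$ lies in $\mathbb B(0,1/2)$ and in the core of $Z$;
- no earlier query has exposed $\xi_{j,Z}$;
- $|\chi_j(x)|$ is within $\sigma_k$ of $0$, or within $\sigma_k$ of $|\chi_i(x)|$ for some $i\ne j$.

Condition on all coefficients except $\xi_{j,Z}$. Consider a modified run in which coordinate $j$ is omitted from the maximum and from the active set at every query in $Z$. (The algorithm may act arbitrarily on inconsistent answers.) This run does not depend on $\xi_{j,Z}$.

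Omitting an inactive coordinate does not change an answer. So the real and modified runs make the same queries, up to and including the first one that exposes $\xi_{j,Z}$. In particular, one run enters $Z$ if and only if the other does.

At a fixed $x$ in the core and in $\mathbb B(0,1/2)$, the value $\chi_j(x)$ is uniform on an interval of length $2\alpha_k$. The other values $\chi_i(x)$ are fixed. The third condition therefore has probability at most $2d\sigma_k/\alpha_k=2d\omega$. A union bound over the modified run gives
$$
\Pr[(j,Z)\text{ is bad}]\le2dT\omega\,\Pr[\text{the real run enters }Z].
$$
A run enters at most $(d+1)T$ cells of each level. So the probability that any pair is bad is at most $2d^2(d+1)T^2\omega\le d^{-2}$. From now on, suppose that no pair is bad.

*Step 4: a tree of queries.* Let $Q_k$ be the set of queries with $|\chi_i|\le2\tau$ for all $i\in I_k\cup\dots\cup I_K$, and let $Q_{K+1}$ contain all queries. Put $\rho_k=\ell_k/(16\omega)$. Then
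$$
\rho_1=\tfrac1{16},\qquad\rho_{k+1}=\tfrac{\sigma_k}{16}\le\tfrac{\rho_k}2,\qquad T\sqrt d\,\ell_k\le\tfrac{\rho_k}2 .
$$
We prove the following claim by downward induction on $k$.

*If $x\in Q_k$ and $\|x\|+\rho_k\le1/2$, then $\mathbb B(x,\rho_k)$ contains at least $n^{K+1-k}$ distinct queries.*

The case $k=K+1$ is trivial. For $k\le K$, assign to each query $y$ a cell $Z(y)$ of level $k$ whose core contains $y$. For $j\in I_k$, call $y$ *new for $j$* if no earlier query has exposed $\xi_{j,Z(y)}$.

If $y$ is not new for $j$, then $j$ is active at some earlier query within $\sqrt d\,\ell_k$ of $y$. The query $x$ is not new for $j$, because $|\chi_j(x)|\le2\tau\le\sigma_k$ and no pair is bad. Starting from $x$, step back to earlier queries in this way until reaching one that is new for $j$. Call it $x^j$. Then $j$ is active at $x^j$, and
$$\|x^j-x\|\le T\sqrt d\,\ell_k\le\rho_k/2.$$

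By (5.5), $x^j\in Q_{k+1}$. Since $x^j$ is new for $j$ and no pair is bad, (5.5) also forces
$$
|\chi_j(x^j)|-|\chi_i(x^j)|>\sigma_k\qquad\text{for all }i\in I_k\setminus\{j\}.
$$
The function $|\chi_j|-|\chi_i|$ is $4$-Lipschitz. It exceeds $\sigma_k$ at $x^j$ and is below $-\sigma_k$ at $x^i$. Therefore $\|x^i-x^j\|>\sigma_k/2>2\rho_{k+1}$.

The balls $\mathbb B(x^j,\rho_{k+1})$, $j\in I_k$, are thus disjoint and contained in $\mathbb B(x,\rho_k)$. By induction, each contains at least $n^{K-k}$ queries. This proves the claim.

Finally, suppose that the output $x$ has $f(x)\le\delta^2/2$. By (5.4) and (i), $x\in Q_1$ and $\|x\|\le\sqrt d\,\tau+1/4\le7/16$. The claim then gives $n^K$ distinct queries, a contradiction. ∎

Let $\mathcal Q(d,b)$ be the least number of queries with which a randomized algorithm reaches error $d^{-b}$, with probability at least $1/2$, on every function in the following class. The functions are hidden convex on the unit ball, with $m=1/2$, $L=1$, $G=2$ and $\operatorname{diam}U\le2$.

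**Corollary 5.5.** *For every fixed $a\ge1$ and all sufficiently large $b\le d^a$,*
$$\mathcal Q(d,b)=d^{\Theta(\log b)}.$$
*If $b\to\infty$ and $b=d^{o(1)}$, then*
$$\mathcal Q(d,b)=d^{(1+o(1))\log_2b}.$$

*Proof.* The upper bounds follow from Proposition 2.4 and Theorem 5.2, with $M=2$ and $\Gamma=4$. For the lower bounds, apply Theorem 5.4 with $p=2$ and
$$K=\lfloor\log_2b-2\log_2\log_2b-\log_2C_2\rfloor,$$
where we may assume $C_2\ge1$. Then $C_2K^22^K\le b$, and the instances belong to the class by (i). Moreover, $K=(1-o(1))\log_2b$ and $\lfloor d/K\rfloor=d^{1-o(1)}$. ∎

For example, error $2^{-d}$ costs $d^{\Theta(\log d)}$ queries. For convex functions it costs $\Theta(d^2)$ [7].

**Remark 5.6.** The condition on the Jacobian cannot simply be dropped. Take $p=1$ and $K=\lfloor(b/C_1)^{1/3}\rfloor$ in Theorem 5.4, with $b\le d$ large. Then $d^{\Omega(b^{1/3})}$ queries are needed for Lipschitz objectives, even when the map is within $d^{-2}$ of the identity in $C^1$.

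## 6 Applications of the recursive proximal cutting-plane algorithm

### 6.1 Hidden convex-concave games

Let $V(x,y)=H(\chi(x),\tilde\chi(y))$ on $X\times Y\subset\mathbb R^d\times\mathbb R^d$, where $H$ is continuous and convex-concave. Suppose that all the functions $V(\cdot,y)$ and $-V(x,\cdot)$ satisfy the assumptions of Section 2, with the maps $\chi,\tilde\chi$ and with common constants.

**Corollary 6.1.** *With $b$ as in Theorem 5.2, $(1+M\Gamma)^2(db)^{O(\log b)}$ queries and arithmetic operations suffice to find $(\hat x,\hat y)$ with*
$$\max_yV(\hat x,y)-\min_xV(x,\hat y)\le2\varepsilon .$$

*Proof.* Normalize as in Section 3.2. The function $\Phi(x)=\max_yV(x,y)$ is $1$-Lipschitz and hidden convex with the map $\chi$. It has a subgradient of norm at most $1$ at every point, inherited from $V(\cdot,y)$ at a maximizing $y$.

RPCP queries its objective only in Step 1 of Algorithm 2, where an error $\delta\ge d^{-O(b)}$ is allowed. Given $x$, use Theorem 5.2 to find $y$ with $V(x,y)\ge\Phi(x)-\delta$. Let $v$ be the returned subgradient of $V(\cdot,y)$ at $x$. By (2.1),
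$$\Phi(z)\ge V(z,y)\ge V(x,y)+\langle v,z-x\rangle-\tfrac12\|z-x\|^2 .$$
After adding $\frac\mu2\|z-c\|^2$ with $\mu\ge2$, the right side is convex. Its tangent at $x$, divided by $\mu$, is the minorant required in Proposition 3.2.

Thus RPCP minimizes $\Phi$ within $\varepsilon$ at the stated cost. Treat the other player in the same way, and apply the minimax theorem to $H$. ∎

### 6.2 Geodesically convex functions

Let $X$ be a convex body in a chart of a Riemannian manifold. Suppose that any $x,z\in X$ are joined by a geodesic $\gamma:[0,1]\to X$ whose acceleration in the chart is at most $M\|x-z\|^2$. Let $f$ be Lipschitz and convex along these geodesics.

Then $\|\gamma'(0)-(z-x)\|\le\frac M2\|z-x\|^2$. The proof of Proposition 2.4, with $\nu=\gamma'(0)$, shows that $f$ is $(M,D+MD^2/2)$-curved. For bounded $MD$, Theorem 5.2 therefore gives a deterministic method whose arithmetic cost is quasi-polynomial in $d$ and $\log(1/\varepsilon)$. It never evaluates the metric.

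This does not settle the question of [11], which asks for polynomial cost. Our lower bound does constrain its solution: the hard functions of Theorem 5.4 are geodesically convex for the flat metric $\mathrm D\chi^{\mathsf T}\mathrm D\chi$. A polynomial method must therefore use the metric itself, and not only bounds on it.

## 7 Conclusion

This paper studied whether the logarithmic accuracy dependence of convex optimization survives an unknown smooth change of variables. Accuracy $d^{-b}$ costs $d^{\Theta(\log b)}$ queries when $b$ is large and at most polynomial in $d$. A deterministic recursion of proximal cuts attains this bound.

Two questions remain. First, our bounds do not match when $b$ is superpolynomial in $d$, which includes the case of fixed dimension. Second, for maps with $p>2$ bounded derivatives, the exponent in our lower bound falls to about $\log_pb$. We do not know whether an algorithm can use the extra smoothness to attain it.

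## References

[1] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. NeurIPS, 2020.

[2] E.-V. Vlatakis-Gkaragkounis, L. Flokas, G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. NeurIPS, 2021.

[3] I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[4] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

[5] F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.

[6] R. D'Orazio, D. Vucetic, Z. Liu, J. L. Kim, I. Mitliagkas, G. Gidel. Solving hidden monotone variational inequalities with surrogate losses. ICLR, 2025.

[7] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

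[8] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program., 73, 1996.

[9] O. Hinder. Cutting plane methods can be extended into nonconvex optimization. COLT, 2018.

[10] A. Rusciano. A Riemannian corollary of Helly's theorem. arXiv:1804.10738.

[11] C. Criscitiello, D. Martínez-Rubio, N. Boumal. Open problem: Polynomial linearly-convergent method for g-convex optimization? COLT, 2023.

[12] R. A. Poliquin. Integration of subdifferentials of nonconvex functions. Nonlinear Anal., 17, 1991.

[13] M. V. Solodov, B. F. Svaiter. A hybrid projection-proximal point algorithm. J. Convex Anal., 6, 1999.

[14] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[15] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 31, 2015.

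[16] T. M. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom., 20, 1998.
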